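# The Limits of Finding Junction Tree Separators via Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahaf, Chechetka and Guestrin learn thin junction trees by repeatedly solving one problem: delete at most $k$ vertices of a weighted graph, and split the rest in two as cheaply as possible. If $\lceil\alpha k\rceil$ vertices may be deleted, their linear program yields a cut within a factor $\alpha/(\alpha-1)$ of the best cut that deletes $k$. We determine how far this guarantee can be improved.

For every $1\le\alpha<4/3$, we prove that it is NP-hard to achieve any constant factor below $\alpha/(4(\alpha-1))$. The reduction starts from a recent hardness theorem for uniform sparsest cut. The bound is tight: for every fixed $\alpha>1$, we give a randomized polynomial-time algorithm with factor $\max\{1,\alpha/(4(\alpha-1))\}$. In particular, a separator one third larger suffices to match the optimal cut weight, and no smaller fraction suffices unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

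## 1 Introduction

A junction tree with small separators supports fast exact inference, but good separators are expensive to find. With $n$ variables there are about $n^k$ candidates of size $k$. Shahaf et al. [2009] proposed a way to avoid enumerating them. Under the Bethe approximation, a separator is charged the total pairwise mutual information between the two sides it creates. Choosing a separator then becomes a cut problem, which they relax to a linear program (LP) of size polynomial in both $n$ and $k$.

Their rounding preserves the separator size and the cut weight in expectation, so a single outcome has to trade one against the other. Both matter: the weight is the loss in Bethe score, and the size appears in the exponent of the cost of inference. Allowing $\alpha k$ separator vertices gives weight at most $\alpha/(\alpha-1)$ times the optimum. To our knowledge, this is the best polynomial-time trade-off known.

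In this paper we find the optimal trade-off, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The guarantee can be divided by exactly four, until it reaches one.

| Size factor $\alpha$ | 1.1 | 1.25 | 4/3 | 2 |
|---|---|---|---|---|
| Weight factor from the LP | 11 | 5 | 4 | 2 |
| Optimal weight factor | 2.75 | 1.25 | 1 | 1 |

Like the approximation guarantee of Shahaf et al., our results concern the choice of one separator. They do not bound the score of the whole tree.

Our contributions are:

- An NP-hardness result for every pair of factors below the optimal curve.
- A randomized procedure that either finds a good separator directly or, with inverse-polynomial probability, finds the two sides of an optimal cut without finding its separator.
- An algorithm, built on this procedure, that attains the curve.

## 2 Trading Separator Size for Cut Weight

Let $V$ be a set of $n\ge2$ vertices, with a nonnegative rational weight $w_{uv}$ on each pair. We write $w(A,B)=\sum_{u\in A,v\in B}w_{uv}$.

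**Definition 2.1 (Cut).** *A cut $(A,B|S)$ divides $V$ into three disjoint sets, with $A$ and $B$ nonempty. Its separator is $S$ and its weight is $w(A,B)$. The least weight of a cut with $|S|\le k$ is $\mathrm{OPT}_k$.*

Computing such a cut, with $k$ part of the input, is the *min $k$-Node-Removal Edge Cut* problem of Shahaf et al. [2009].

Up to scale, every weight function is a table of mutual informations. Take standard Gaussians with correlations $\sqrt{1-e^{-2\lambda w_{uv}}}$. For small $\lambda>0$ the correlation matrix is diagonally dominant, and the mutual informations are $\lambda w_{uv}$.

**Definition 2.2 (Approximation).** *An $(\alpha,\beta)$-approximation is a cut with $|S|\le\lceil\alpha k\rceil$ and weight at most $\beta\,\mathrm{OPT}_k$.*

Only $\beta\ge1$ is meaningful, since unit weights give $\mathrm{OPT}_j=n-1-j$ for all $j\le n-2$. Our two theorems settle the remaining range.

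**Theorem 2.3 (Lower bound).** *Fix $1\le\alpha<4/3$ and $1\le\beta<\frac{\alpha}{4(\alpha-1)}$, where the fraction is $\infty$ for $\alpha=1$. It is NP-hard to distinguish $\mathrm{OPT}_k\le1$ from $\mathrm{OPT}_{\lceil\alpha k\rceil}>\beta$. Hence finding an $(\alpha,\beta)$-approximation is NP-hard.*

**Theorem 2.4 (Matching algorithm).** *Let $K>k$ be integers and let $R=K/(K-k)$. There is a randomized algorithm that returns a cut with $|S|\le K$ whose weight, with probability at least $2/3$, is at most $\max\{1,R/4\}\,\mathrm{OPT}_k$. Its running time is $n^{O(R^2)}$ times a polynomial in the input length.*

For fixed $\alpha>1$ and $k\ge1$, taking $K=\lceil\alpha k\rceil$ gives $R\le\alpha/(\alpha-1)$. The two theorems therefore meet.

### 2.1 What the Original LP Can Certify

For two vertices $a,b$, the LP of Shahaf et al. assigns lengths to edges and to the other vertices, so that $a$ and $b$ are at distance at least one. The vertex lengths sum to at most $k$, and the weighted sum of the edge lengths is minimized.

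Their Proposition 4.3 gives a random cut with $\mathbb E|S|\le k$ and expected weight at most the LP value. By Markov's inequality, $|S|\le K$ with probability at least $1-k/(K+1)$. Some such outcome thus has weight at most $\frac{K+1}{K+1-k}$ times the LP value.

No rounding does better relative to that value. Take three cliques $C_1,C_2,C_3$, each with $m\gg K$ vertices and unit weights. Add $K+1$ vertices, joined by unit weights to all of $C_2\cup C_3$. Give every pair between $C_1$ and $C_2$ weight $1/m^2$.

A cut with $|S|\le K$ either cuts a unit edge or separates $C_1$ from the rest, so $\mathrm{OPT}_K\ge(1-K/m)^2$. For $a\in C_1$ and $b\in C_3$, however, the LP can put length $k/(K+1)$ on each added vertex, and it then pays only $1-k/(K+1)$. To prove Theorem 2.4 we will have to stop the LP from mixing two distant cuts in this way.

## 3 Proving the Lower Bound

We use one external hardness result. It is due to OpenAI [2026], and we quote it in the form given by Bonnet [2026, Lemma 3]. Here $\partial T$ is the set of edges leaving $T$, and $\eta=1/40000$.

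**Theorem 3.1 (Sparsest cut gap).** *For each fixed integer $h\ge1$ there are a constant $M$ and a polynomial-time map from 3-CNF formulas to graphs $J$ on $\nu\ge2$ vertices, with nonnegative rational edge weights $c$ of total at most $M$, such that:*

- *If the formula is satisfiable, some $T$ has $\eta\le|T|/\nu\le1-\eta$ and $c(\partial T)\le1$.*
- *Otherwise, $c(\partial T)\ge h\frac{|T|}{\nu}\big(1-\frac{|T|}{\nu}\big)$ for every $T$.*

This gap cannot be used directly. In both cases a tiny fraction of the vertices may cover all edges of a balanced cut, and an algorithm with spare room in its separator could delete them. We first make the gap robust to such deletions.

### 3.1 From Sparse Cuts to Small Neighborhoods

For a bipartite graph $\Gamma$, let $\Gamma(U)$ be the set of neighbors of $U$.

**Proposition 3.2.** *Fix $p,\delta\in(0,1)$. Given a bipartite graph $\Gamma$ with sides $P,Q$ of size $N$ each, it is NP-hard to distinguish the following cases.*

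- *Yes: some $U\subseteq P$ has $|U|\ge(p-\delta)N$ and $|\Gamma(U)|\le(p+\delta)N$.*
- *No: every $U\subseteq P$ with $|U|\ge\delta N$ has $|\Gamma(U)|\ge(1-\delta)N$.*

We describe the reduction, and then verify it in Claims 3.3–3.5. Choose integers
$$L\ge\frac{4}{\delta\sqrt\eta},\qquad h\ge\frac{16L^2}{\delta^2},$$
and apply Theorem 3.1. Merge parallel edges of $J$ and round every weight up to a multiple of $1/\nu^2$. This adds less than one in total. After increasing $M$ by one, the only change to the theorem is that $c(\partial T)\le2$ in the satisfiable case. Let $C\le M$ be the total weight.

Let $r$ be a sufficiently large integer, depending only on $p,\delta,L,h,M$, and set
$$m=L^2r,\qquad t=L^2r^2,\qquad \tau=\frac{h}{8m}.$$
In particular, we require $m\ge M$ and $\tau\le1$.

Form a multiset $\Omega$ of ordered pairs of vertices of $J$. It contains $2m\nu$ copies of $(v,v)$ for each vertex $v$. For each edge $uv$, it contains $\nu^2c_{uv}$ copies of $(u,v)$ and as many of $(v,u)$. Thus $|\Omega|=2\nu^2(m+C)$.

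For a uniform $(u,v)\in\Omega$, the entries $u$ and $v$ have the same law $\mu$. This law is a mixture in which the uniform distribution has weight $m/(m+C)\ge1-M/m$.

Both $P$ and $Q$ are copies of $\Omega^t$, which has polynomial size because $t$ is constant. Let $x\in P$ have first entries $x_1,\dots,x_t$, and let $y=((u_i,v_i))_{i\le t}\in Q$. We join $x$ and $y$ when
$$\#\{i: x_i\notin\{u_i,v_i\}\}\le r.$$

**Claim 3.3.** *If the formula is satisfiable, $\Gamma$ is a Yes instance.*

*Proof.* Let $T$ be the sparse set. Let $F(x)$ count the indices with $x_i\in T$, and let $F'(y)$ count those where $\{u_i,v_i\}$ meets $T$. Adjacent vertices satisfy $F'(y)\ge F(x)-r$.

For uniform $x$ and $y$, these counts are binomial with $t$ trials. Their success probabilities are $q=\mu(T)$ and
$$q'=q+\frac{c(\partial T)}{2(m+C)}\le q+\frac1m.$$
Their means therefore differ by at most $t/m=r$.

For large $r$, both probabilities lie in $[\eta/2,1-\eta/2]$. The standard deviation $\sigma$ of $F$ is then at least $Lr\sqrt\eta/2$, and that of $F'$ is $(1+o(1))\sigma$. Here and below, $o(1)$ tends to zero as $r\to\infty$, uniformly in $J$.

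Let a standard normal variable exceed $\zeta$ with probability $p$, and set $U=\{x:F(x)\ge tq+\zeta\sigma\}$. By the Berry–Esseen theorem, $|U|/N=p+o(1)$. Every $y\in\Gamma(U)$ satisfies $F'(y)-\mathbb EF'\ge\zeta\sigma-2r$. The normal density is below $1/2$, so the same theorem gives
$$\frac{|\Gamma(U)|}{N}\le p+\frac r\sigma+o(1)\le p+\frac\delta2+o(1).\qquad\blacksquare$$

For the other case we follow the induction of Talagrand [1995] for Hamming distance. Ordinarily each coordinate contributes a loss of order $\tau^2$. The next claim shows that the expansion of $J$ cancels this loss, up to a term of smaller order. Put $\Lambda=1+\tau^2M/m$.

**Claim 3.4.** *Suppose the formula is unsatisfiable. For every $f:V(J)\to[1,1+\tau]$ and uniform $(u,v)\in\Omega$,*
$$\mathbb E[1/f(u)]\cdot\mathbb E[\min\{f(u),f(v)\}]\le\Lambda.$$

*Proof.* Let $\Delta$ be the mean absolute difference of $f$ at two independent uniform vertices. Let $u'$ be an independent copy of $u$. The mixture description of $\mu$ gives $\mathbb E|f(u)-f(u')|\le\Delta+2\tau M/m$. Hence
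$$\mathbb E[1/f(u)]\,\mathbb E[f(u)]=1+\frac12\,\mathbb E\frac{(f(u)-f(u'))^2}{f(u)f(u')}\le1+\frac\tau2\,\mathbb E|f(u)-f(u')|\le\Lambda+\frac{\tau\Delta}2.\tag{1}$$

Integrating the bound of Theorem 3.1 over the level sets of $f$ gives $\sum_{uv}c_{uv}|f(u)-f(v)|\ge h\Delta/2$. It follows that
$$\mathbb E|f(u)-f(v)|\ge\frac{h\Delta}{2(m+C)}\ge\frac{h\Delta}{4m}=2\tau\Delta.$$
Since $u$ and $v$ have the same law,
$$\mathbb E\min\{f(u),f(v)\}=\mathbb Ef(u)-\tfrac12\mathbb E|f(u)-f(v)|\le\mathbb Ef(u)-\tau\Delta.$$
Multiply by $\mathbb E[1/f(u)]$, which is at least $1/2$, and apply (1). $\blacksquare$

**Claim 3.5.** *If the formula is unsatisfiable, $\Gamma$ is a No instance.*

*Proof.* For $D\subseteq V(J)^j$ and $y=((u_i,v_i))_{i\le j}\in\Omega^j$, let
$$d(y,D)=\min_{x\in D}\#\{i:x_i\notin\{u_i,v_i\}\}.$$
We show by induction on $j$ that every nonempty $D$ satisfies
$$\mu^j(D)\cdot\mathbb E_y(1+\tau)^{d(y,D)}\le\Lambda^j.\tag{2}$$

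The case $j=0$ is immediate. For $j\ge1$, let $D_v=\{x':(x',v)\in D\}$ and $g(v)=\mu^{j-1}(D_v)$. Let $g$ attain its maximum $g^*$ at $v^*$. Define $f=\min\{g^*/g,\,1+\tau\}$, with $f=1+\tau$ where $g=0$.

For $y=(y',(u,v))$ we have
$$d(y,D)\le\min\{d(y',D_u),\ d(y',D_v),\ 1+d(y',D_{v^*})\},$$
where the distance to an empty set is infinite. Applying the induction hypothesis to each nonempty slice gives
$$\mathbb E_{y'}(1+\tau)^{d(y,D)}\le\frac{\Lambda^{j-1}}{g^*}\min\{f(u),f(v)\}.$$
Also $\mu^j(D)=\mathbb Eg(u)\le g^*\,\mathbb E[1/f(u)]$. Averaging over $(u,v)$ and using Claim 3.4 proves (2).

Now let $U\subseteq P$ have size at least $\delta N$, and let $D$ consist of the sequences of first entries of its members. Then $\mu^t(D)\ge\delta$. For large $r$,
$$\Lambda^t\le\exp\big(h^2M/(64L^4r)\big)\le2.$$
If $y\notin\Gamma(U)$, then $d(y,D)>r$, so $(1+\tau)^{d(y,D)}>r\tau=h/(8L^2)$. By (2) and Markov's inequality, the fraction of such $y$ is at most $16L^2/(\delta h)\le\delta$. $\blacksquare$

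This proves Proposition 3.2.

### 3.2 From Neighborhoods to Separators

We build a graph with a weight-zero cut whose separator is slightly too large. In a No instance, releasing even a small fraction of this separator forces almost all of $Q$ into it. Making room for $Q$ then requires releasing half of the original separator, which is expensive.

*Proof of Theorem 2.3.* The assumption on $\beta$ lets us choose a rational $p$ with
$$\frac{2(\alpha-1)}\alpha<p<\frac1{2\beta}.$$
Then $\alpha(2-p)<2$ and $\beta p<1/2$. Choose $\delta<p$, the reciprocal of an integer, so small that
$$\alpha(2-p+3\delta)\le2-2\delta,\qquad\beta p<(1-\delta)/2.$$

Take $\Gamma$ from Proposition 3.2. Replacing every vertex by the same number of twins preserves both cases, so we may assume that $pN$ and $\delta N$ are integers. Set
$$k=(2-p+3\delta)N,\qquad K=(2-2\delta)N\ge\lceil\alpha k\rceil.$$

Let $X$ contain two copies of each vertex of $P$. Let $Y=Q\cup Z$, where $Z$ consists of $2N/\delta$ new vertices. The instance has vertex set $X\cup Y$ and the following weights:

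- weight $1$ on each pair inside $X$ and each pair inside $Y$;
- weight $1$ between each copy of $x\in P$ and each neighbor of $x$ in $Q$;
- weight $1/(|X||Z|)$ on each pair between $X$ and $Z$;
- weight $0$ elsewhere.

In the Yes case, shrink $U$ to size exactly $(p-\delta)N$. Let $A$ contain both copies of each vertex of $U$, let $S=(X\setminus A)\cup\Gamma(U)$, and let $B=Y\setminus\Gamma(U)$. Then
$$|S|\le2N-2(p-\delta)N+(p+\delta)N=k.$$
Only pairs between $A$ and $Z$ contribute to the weight, which is $|A|/|X|\le p$.

In the No case, consider a cut with $|S|\le K$ and weight below $1$. It cuts no unit edge, so each of $X\setminus S$ and $Y\setminus S$ lies within one side. Both sides are nonempty, so we may assume $A=X\setminus S$ and $B=Y\setminus S$.

We have $|A|\ge2N-K=2\delta N$. The set $U$ of vertices with a copy in $A$ therefore has size at least $\delta N$. All of $\Gamma(U)$ must lie in $S$, and so
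$$(2-2\delta)N\ge|S|\ge2N-|A|+(1-\delta)N.$$
This gives $|A|\ge N=|X|/2$. Also $|B\cap Z|\ge|Z|-2N=(1-\delta)|Z|$. The weight is thus at least $(1-\delta)/2>\beta p$.

Dividing all weights by $p$ completes the proof. $\blacksquare$

## 4 Matching the Lower Bound

In the instances above, the sides $X$ and $Y$ are visible and only the separator is hidden. We first show that the lower bound is tight for instances of this kind. We then reduce the general problem to them. Throughout this section, $R=K/(K-k)$ and $\beta=\max\{1,R/4\}$.

### 4.1 Rounding When the Sides Are Known

Fix a partition $V=X\cup Y$ and vertices $a\in X$, $b\in Y$. Each $S\subseteq V\setminus\{a,b\}$ defines a cut of weight $\mathrm{cost}(S)=w(X\setminus S,Y\setminus S)$. The following argument combines two rounded solutions, as Könemann et al. [2011] do for partial covering.

**Proposition 4.1.** *In polynomial time one can find $S\subseteq V\setminus\{a,b\}$ with $|S|\le K$ such that $\mathrm{cost}(S)\le\beta\,\mathrm{cost}(S^*)$ for every $S^*\subseteq V\setminus\{a,b\}$ of size at most $k$.*

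*Proof.* Solve the following LP, with all variables in $[0,1]$:
$$
\begin{aligned}
\min\quad&\textstyle\sum_{x\in X,\,y\in Y}w_{xy}z_{xy}\\
\text{s.t.}\quad&s_x+s_y+z_{xy}\ge1\qquad(x\in X,\ y\in Y),\\
&\textstyle\sum_vs_v\le k,\qquad s_a=s_b=0.
\end{aligned}
$$
Its value $\mathrm{LP}$ is at most $\mathrm{cost}(S^*)$. For uniform $\rho\in[0,1)$, let
$$S_\rho=\{x\in X:\rho<s_x\}\cup\{y\in Y:\rho\ge1-s_y\}.$$
A pair $xy$ avoids $S_\rho$ with probability at most $z_{xy}$. Hence $\mathbb E|S_\rho|\le k$ and $\mathbb E\,\mathrm{cost}(S_\rho)\le\mathrm{LP}$.

There are at most $n+1$ distinct sets $S_\rho$. Among distributions on them with expected size at most $k$, one of least expected cost is supported on at most two sets. We obtain sets $S_1,S_2$ with sizes $k_1\le k_2$ and costs $c_1,c_2$, and $\theta\in[0,1]$, such that
$$\theta k_1+(1-\theta)k_2\le k,\qquad c_2+\theta(c_1-c_2)\le\mathrm{LP}.\tag{3}$$

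In particular $k_1\le k$. If $c_1\le\mathrm{LP}$, return $S_1$. Otherwise $c_2\le\mathrm{LP}<c_1$, and if $k_2\le K$ we return $S_2$.

Suppose that $k_2>K$. Charge the weight of each pair $xy$ that avoids $S_1$ but meets $S_2$ to one of its ends in $S_2$. The total charge is at least $c_1-c_2$. Add to $S_1$ the $K-k_1$ vertices of $S_2$ with the largest charges. They carry at least a fraction $f=(K-k_1)/k_2$ of the total. The resulting set has size at most $K$ and cost at most $c_2+(1-f)(c_1-c_2)$.

By (3), it suffices to show $1-f\le\beta\theta$. The first inequality in (3) gives $\theta\ge(k_2-k)/(k_2-k_1)$. By the AM–GM inequality,
$$\frac{1-f}\theta\le\frac{(k_2+k_1-K)(k_2-k_1)}{k_2(k_2-k)}\le\frac{(k_2-K/2)^2}{k_2(k_2-k)}.$$
Finally, $\beta\ge1$ and $\beta(K-k)\ge K/4$ imply
$$\beta k_2(k_2-k)\ge k_2(k_2-K)+k_2K/4\ge(k_2-K/2)^2.\qquad\blacksquare$$

### 4.2 Finding the Sides

Let $W>0$ be an estimate of $\mathrm{OPT}_k$.

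**Definition 4.2 (Well connected).** *The graph is well connected at scale $W$ if every cut satisfies*
$$\frac{|S|}K+\frac{w(A,B)}W\ge1.\tag{4}$$

A cut violating (4) has $|S|<K$ and weight below $W$. If $W\le\mathrm{OPT}_k$, it already meets our goal. When no such cut exists, we can guess the sides.

**Proposition 4.3.** *Suppose the graph is well connected at scale $W$. Fix a cut $(A^*,B^*|S^*)$ with $|S^*|\le k$ and weight at most $2W$, and let $a\in A^*$, $b\in B^*$. With probability at least $n^{-O(R^2)}$, Algorithm 1 returns a partition with $A^*\subseteq X$ and $B^*\subseteq Y$.*

The algorithm maintains a partition of $V$ into *groups*, each with a *leader*. The vertices $a$ and $b$ lead two distinct groups, and all other groups are *free*. In each round, the free groups try to merge with other groups along random paths.

**Claim 4.4.** *Suppose the graph is well connected at scale $W$, and let $C$ be a free group with leader $\ell$. In polynomial time one can compute a distribution $\pi_C$ on paths that start at $\ell$ and end at their first vertex outside $C$, such that:*

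- *each vertex other than $\ell,a,b$ lies on the path with probability at most $1/K$;*
- *each edge $e$ lies on the path with probability at most $w_e/W$.*

*Proof.* Use these bounds as capacities, and send a maximum flow from $\ell$ to $V\setminus C$. Vertex capacities also apply to flow that ends at the vertex.

Suppose that removing a vertex set $S$, disjoint from $\{\ell,a,b\}$, and an edge set $E'$ blocks all such paths. Let $A\subseteq C$ be the set still reachable from $\ell$, and let $B=V\setminus(A\cup S)$. Then $a\in B$, so $(A,B|S)$ is a cut. All edges between $A$ and $B$ belong to $E'$. By (4), the removed capacity is at least one.

The max-flow min-cut theorem now gives a unit flow. Its path decomposition is $\pi_C$. $\blacksquare$

Sampling these paths independently would fail, since a constant fraction of them could end in $S^*$. Instead, all groups use one common random set of permitted endpoints. This set avoids $S^*$ entirely with constant probability.

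---

**Algorithm 1:** $\mathit{findSides}(w,k,K,W,a,b)$

Start with singleton groups. Set $m_a=m_b=1$, and $m_u=1/K$ for all other $u$. While there are at least $8R$ free groups, and for at most $\lceil32R\ln n\rceil$ rounds:

1. Mark each vertex $u$ independently with probability $m_u$.
2. Independently for each free group $C$ and each marked $u\notin C$, let $C$ make a *proposal* with probability $\pi_C(\text{path ends at }u)/m_u$. The proposal is a path drawn from $\pi_C$ conditioned on ending at $u$.
3. Discard each proposal independently with probability $1/2$.
4. Each free group with a surviving proposal chooses one, and *links* to the group containing its endpoint.
5. Merge each connected component of linked groups. Its leader is $a$ or $b$ if it contains one, and otherwise the endpoint of any chosen proposal in it.

Put the group of $a$ in $X$ and the group of $b$ in $Y$. Assign each free group to $X$ or $Y$ by a fair coin. **Return** $(X,Y)$.

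---

The probabilities in step 2 are at most one by Claim 4.4. Every group has at most one outgoing link, so a component contains at most one group without an outgoing link. Hence $a$ and $b$ are never merged.

Fix the cut of Proposition 4.3. Call the partition into groups *consistent* if no group meets both $A^*$ and $B^*$, and every group with at least two vertices has its leader outside $S^*$. The initial partition is consistent.

Call a path *bad* if it uses an edge between $A^*$ and $B^*$, or a vertex of $S^*$ other than its starting vertex. All other paths are *good*.

**Claim 4.5.** *A round preserves consistency if no vertex of $S^*$ is marked and no bad proposal survives.*

*Proof.* A singleton group $\{v\}$ with $v\in S^*$ receives no link and sends at most one. It therefore cannot connect two other groups.

Every other group has its leader in $A^*$ or $B^*$, and all its vertices outside $S^*$ lie on that side. A good path from this leader stays on that side, so it links two groups of the same side. New leaders are marked, and so lie outside $S^*$. $\blacksquare$

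**Claim 4.6.** *Suppose a round starts from a consistent partition with $g\ge8R$ free groups. With probability at least $2^{-O(R)}$, it ends with a consistent partition having at most $(1-\frac1{32R})g$ free groups.*

*Proof.* No vertex of $S^*$ is marked with probability at least $(1-1/K)^{K-1}\ge1/e$. Condition on this event. A path ending in $S^*$ is now never proposed. Any other path is proposed by $C$ with exactly its probability under $\pi_C$. For fixed $C$, proposals to distinct endpoints are independent.

Let $\kappa_C$ be the weight of the edges between $A^*$ and $B^*$ that have an end in $C$, divided by $W$. Each edge meets at most two groups, so $\sum_C\kappa_C\le4$.

*Many groups make a good proposal.* Let $\gamma_C$ be the probability that a path drawn from $\pi_C$ is good. Claim 4.4 gives
$$\gamma_C\ge1-\frac kK-\kappa_C=\frac1R-\kappa_C.$$
By independence, $C$ makes a good proposal with probability at least $1-e^{-\gamma_C}\ge\gamma_C/2$. The expected number of groups that do so is at least $(g/R-4)/2\ge g/(4R)$. This number never exceeds $g$, so it is at least $g/(8R)$ with probability at least $1/(8R)$.

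*Few proposals are bad.* A bad proposal of $C$ ends outside $S^*$. It must therefore use a vertex of $S^*\cap C$ other than the leader, or an edge counted in $\kappa_C$. The groups are disjoint, so the expected total number of bad proposals is at most
$$\sum_C\Big(\frac{|S^*\cap C|}K+\kappa_C\Big)\le5.$$
By Markov's inequality, there are more than $80R$ with probability at most $1/(16R)$.

Thus, with probability at least $1/(16R)$, at least $g/(8R)$ groups make a good proposal and at most $80R$ proposals are bad. Fix such an outcome, and designate one good proposal in each of those groups.

Step 3 discards all bad proposals with probability at least $2^{-80R}$. Independently, it keeps at least half of the designated proposals with probability at least $1/2$. In that case Claim 4.5 applies, and at least $g/(16R)$ groups send a link.

A component of $j\ge2$ groups has at most $j$ links, and merging it removes $j-1\ge j/2$ free groups. The number of free groups therefore drops by at least $g/(32R)$. The overall probability is at least $2^{-80R}/(32eR)$. $\blacksquare$

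*Proof of Proposition 4.3.* There are $O(R\log n)$ rounds. By Claim 4.6, all executed rounds succeed with probability at least $n^{-O(R^2)}$. Since $(1-\frac1{32R})^{32R\ln n}\le1/n$, the loop then ends with a consistent partition and fewer than $8R$ free groups. The final coins place all of them correctly with probability at least $2^{-8R}$. $\blacksquare$

### 4.3 The Full Algorithm and Its Running Time

We may assume that some weight is positive, since otherwise every cut is optimal. Let $w_{\min}$ be the least positive weight.

---

**Algorithm 2:** $\mathit{findCut}(w,k,K)$

For each $W=w_{\min},2w_{\min},4w_{\min},\dots$ not exceeding the total weight:

1. Find a cut minimizing $|S|/K+w(A,B)/W$. If this value is below $1$, record the cut.
2. Otherwise, for each ordered pair $a\ne b$, repeat $n^{O(R^2)}$ times: run $\mathit{findSides}$, apply Proposition 4.1 to its output, and record the resulting cut.

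**Return** the lightest recorded cut.

---

*Proof of Theorem 2.4.* Step 1 takes one maximum flow computation for each pair of vertices, with vertex capacities $1/K$ and edge capacities $w_e/W$. The number of scales is polynomial in the input length. This gives the running time. Every recorded cut has $|S|\le K$.

Suppose $\mathrm{OPT}_k=0$. At $W=w_{\min}$, the minimum in step 1 is at most $k/K<1$. The recorded cut has weight below $w_{\min}$, and hence weight zero.

Otherwise, some scale satisfies $W\le\mathrm{OPT}_k<2W$. If step 1 records a cut at this scale, its weight is below $\mathrm{OPT}_k$. If it does not, the graph is well connected at scale $W$.

In the latter case, fix an optimal cut $(A^*,B^*|S^*)$ and a pair $a\in A^*$, $b\in B^*$. By Proposition 4.3, with probability at least $2/3$ some repetition returns $X\supseteq A^*$ and $Y\supseteq B^*$. For this partition $\mathrm{cost}(S^*)=\mathrm{OPT}_k$, so Proposition 4.1 gives a cut of weight at most $\beta\,\mathrm{OPT}_k$. $\blacksquare$

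## 5 Relation to prior work

When the vertices $a$ and $b$ are prescribed, the separator problem is the single-pair vertex version of the $k$-route cut problem. Chuzhoy et al. [2012] give a $(1+1/c,1+c)$-approximation for it, which is again the curve $\alpha/(\alpha-1)$. The same kind of trade-off appears in network flow interdiction (Burch et al. [2003]).

Chuzhoy et al. also prove average-case lower bounds for prescribed terminals. Feige's random AND hypothesis rules out a $(1+\gamma,C)$-approximation for every $C$ and some $\gamma=\gamma(C)>0$. His random 3-SAT hypothesis rules out a $(25/24-\epsilon,1.1-\epsilon)$-approximation. Such bounds do not automatically transfer to our problem, where any cut may be chosen. Without terminals, Bonnet and Cabello [2020] prove that exact optimization is NP-hard. We know of no earlier approximation threshold for it.

If edges are removed in place of vertices, the problem without terminals has an approximation scheme (Zenklusen [2014]). Algorithm 1 is in the spirit of random contraction for edge cuts (Karger and Stein [1996]), with merges done in parallel as in Borůvka's algorithm. A graph can have exponentially many minimum vertex cuts (Kanevsky [1990]), so we recover only the sides and leave the separator to the LP.

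The constant $4/3$ and the idea of completing one solution with part of another come from the partial covering algorithm of Könemann et al. [2011]. Mestre [2008] shows that $4/3$ is optimal for black-box uses of Lagrangian relaxation. Proposition 4.1 adapts this method to the whole curve, using the threshold rounding of Shahaf et al. The new algorithmic step is Proposition 4.3.

For $p=1/2$, Proposition 3.2 is a balanced biclique gap in the bipartite complement. Manurangsi [2017], building on Bansal and Khot [2009], proves that gap under the Small Set Expansion Hypothesis. Our proof starts from Theorem 3.1 and uses Talagrand's induction, so it does not need that hypothesis. Bonnet [2026] applies a different product construction to the same instances, to rule out constant-factor approximation of treewidth.

## 6 Conclusions and Future Work

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best weight factor achievable in randomized polynomial time with separators of size $\lceil\alpha k\rceil$ is exactly $\max\{1,\alpha/(4(\alpha-1))\}$, for every fixed $\alpha>1$. With no extra separator vertices, no constant factor is achievable.

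Our algorithm shows that the lower bound is tight, but its exponent is too large for practical use. It would be useful to attain the same curve deterministically, or with an exponent independent of $\alpha$. Another open question is whether a guarantee for each separator can be turned into one for the junction tree built by recursion.
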